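# Multiclass Boosting, Output Codes, and Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting algorithms that solve a $k$-class problem by giving a binary weak learner one two-coloring of the classes in each round. The standard guarantee for such algorithms is the training error bound of Guruswami and Sahai [7] for ADABOOST.ECC. We determine the best possible guarantee exactly. For every $k$, every number of rounds and every sequence of weak error rates, it equals the error probability of the best $k$-word code over binary symmetric channels with those error rates.

In these terms, the bound for ADABOOST.ECC stops at the *cutoff rate* of the channel, however the colorings are chosen. We give a deterministic polynomial-time algorithm, ADABOOST.CAP, that reaches the *capacity*. It needs no advance knowledge of the weak errors or of the number of rounds. Its analysis contains the earlier bound as a special case and, suitably tuned, gives the optimal error exponent above the critical rate.

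## 1 Introduction

Output codes, introduced by Dietterich and Bakiri [4], reduce a problem with $k$ classes to binary problems. Each class receives a binary codeword, one hypothesis is learned for each position, and the vector of predictions is decoded. The analogy with communication is imperfect, because the mistakes of learned hypotheses can be arbitrarily correlated.

Boosting offers a way to control these correlations. Schapire's ADABOOST.OC [16] picks a coloring of the classes and a distribution on the examples in each round. Guruswami and Sahai [7] refined it to ADABOOST.ECC. They proved that if the $t$-th weak hypothesis has error $\varepsilon_t=1/2-\gamma_t$, then the training error is at most

$$(k-1)\prod_{t=1}^T\Big(1-U_t+U_t\sqrt{1-4\gamma_t^2}\Big).\tag{1}$$

Here $U_t$ is the fraction of the current weight that the $t$-th coloring separates, and $U_t\ge 1/2$ can always be arranged.

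To our knowledge, (1) has remained the best guarantee for boosters of this kind. Later work placed output codes in a margin framework [1], interpreted ADABOOST.ECC as gradient descent [19], and adapted its colorings to the weak learner [9]. Mukherjee and Schapire [11] developed a game-theoretic account of boosting for weak learners that are themselves multiclass. Zou and Xu [20] showed that factorized ADABOOST.MH, whose binary labels may vary within a class, fits $m$ examples in about $4.5\ln(mk)/\gamma^2$ rounds; for ADABOOST.ECC, (1) gives $\ln(mk)/\gamma^2$. Capacities and error exponents have been studied for output codes under stochastic models of the binary errors [8, 12]. We assume no such model.

Our first result is that boosting makes adversarial, correlated mistakes exactly as harmful as independent ones. The optimal worst-case training error *equals* the optimal decoding error over binary symmetric channels (Theorem 1). For a fixed weak error and a fixed target error, this determines the optimal number of rounds up to an additive constant.

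The optimal booster must know the weak errors in advance and is not efficient. Our second result, ADABOOST.CAP, has neither defect (Theorem 2). It reaches any fixed training error once the Shannon capacities of the observed weak errors add up to $(1+o(1))\ln k$, which is optimal. For small edges, this is about half the number of rounds that (1) needs in the worst case to fall below $1$. Between these two thresholds the new bound is exponentially small in $T$. A variant improves the exponent for very small target errors as well (Theorem 4).

Several ingredients are borrowed. The proof of Theorem 1 adapts the potential and the random weak learner of Freund's boost-by-majority [5]; see also [17, 11]. Raising a union bound to a power $\rho$ is Gallager's idea [6]. Concave functions of a sum of exponentials have also been used as multiclass losses [15, 10]. The main new step in Theorem 2 is to make Gallager's argument work against a weak learner that chooses both its mistakes and its error rate after seeing each column of the code.

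ORGANIZATION. Section 2 collects facts about channels. Section 3 determines the optimal training error. Section 4 explains where (1) stops, and then presents ADABOOST.CAP and two variants. Section 5 discusses the scope of the results.

## 2 Basics of Channel Coding

Let $Y$ be a set of $k\ge2$ labels. All error rates $\varepsilon=1/2-\gamma$ lie in $(0,1/2]$.

**Definition 1** *A* code *is a map $c:Y\to\{-1,+1\}^T$, and a* decoder *is a map $G:\{-1,+1\}^T\to Y$. The* channel *with error rates $\varepsilon_1,\dots,\varepsilon_T$ draws independent bits $e_t$ with $\Pr[e_t=1]=\varepsilon_t$ and flips position $t$ when $e_t=1$. We write $P^*=P^*(k;\varepsilon_1,\dots,\varepsilon_T)$ for the minimum, over codes and decoders, of the probability that a uniformly random label is decoded wrongly.*

For a given code, maximum likelihood decoding is optimal, with any rule for ties. It maps a received word $r$ to a label $l$ that maximizes $\sum_t\lambda_t r_tc_t(l)$, where $\lambda_t=\ln\frac{1-\varepsilon_t}{\varepsilon_t}\ge0$.

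The capacity and the Bhattacharyya parameter are

$$C(\varepsilon)=\ln2+\varepsilon\ln\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)=\sum_{j\ge1}\frac{(2\gamma)^{2j}}{2j(2j-1)}\ge2\gamma^2,\qquad z(\varepsilon)=\sqrt{1-4\gamma^2}.$$

For $0\le\rho\le1$ and $s=1/(1+\rho)$, put

$$\zeta_\rho(\varepsilon)=2^{-\rho}\big(\varepsilon^s+(1-\varepsilon)^s\big)^{1+\rho},\qquad \alpha_\rho(\varepsilon)=s\ln\frac{1-\varepsilon}{\varepsilon}.$$

Gallager's random coding bound [6] reads $P^*\le(k-1)^\rho\prod_t\zeta_\rho(\varepsilon_t)$. The number $\zeta_\rho$ is the power mean of order $s$ of $1+2\gamma$ and $1-2\gamma$, so it is nonincreasing in $\rho$. We have $\zeta_1=(1+z)/2$, and $R_0=-\ln\zeta_1$ is called the *cutoff rate*. It is less than $C$ when $\gamma>0$, and $R_0/C\to1/2$ as $\gamma\to0$.

**Lemma 1** *Write $\zeta=\zeta_\rho(\varepsilon)$ and $\alpha=\alpha_\rho(\varepsilon)$. Then*

*(a) $\varepsilon\big(\frac{1+e^{\alpha}}2\big)^\rho+(1-\varepsilon)\big(\frac{1+e^{-\alpha}}2\big)^\rho=\zeta$;*

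*(b) $\frac12\le\zeta\le\exp\big(-\frac{\rho}{1+\rho}C(\varepsilon)\big)$ and $1-\zeta\ge\rho\gamma^2/2$.*

**Proof:** Let $N=\varepsilon^s+(1-\varepsilon)^s$. Then $1+e^\alpha=N\varepsilon^{-s}$ and $1+e^{-\alpha}=N(1-\varepsilon)^{-s}$. Since $1-s\rho=s$, part (a) follows. Also $N\ge1$, so $\zeta\ge1/2$. By the binomial series,

$$\zeta^s=\frac{(1+2\gamma)^s+(1-2\gamma)^s}{2}=1-s(1-s)\sum_{j\ge1}\frac{\prod_{n=2}^{2j-1}(n-s)}{(2j)!}(2\gamma)^{2j}\le1-s(1-s)C(\varepsilon).$$

Hence $\zeta\le e^{-(1-s)C(\varepsilon)}$, and $1-\zeta\ge1-\zeta^s\ge2\rho\gamma^2/(1+\rho)^2\ge\rho\gamma^2/2$. □

We also need a form of the sphere-packing bound [18] whose error term does not grow with $T$. It is proved in Appendix A by the usual change of measure. Set

$$L=\ln k,\qquad L'=L-2\sqrt L-2,\qquad I(\rho)=\sum_tC\Big(\frac1{1+e^{\alpha_\rho(\varepsilon_t)}}\Big).$$

Thus $I(0)=\sum_tC(\varepsilon_t)$ is the total capacity. The quantity $I(1)/T$ is the *critical rate*.

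**Lemma 2** *If $I(0)\le L'$, then $P^*\ge1/4$. If $I(1)\le L'$, then*

$$P^*\ge e^{-4\sqrt L-4}\min_{0\le\rho\le1}k^\rho\prod_t\zeta_\rho(\varepsilon_t).$$

## 3 Using Error-Correcting Codes Optimally

**Definition 2** *An* output-code booster *receives examples $(x_1,y_1),\dots,(x_m,y_m)$. In round $t$ it chooses a coloring $\mu_t:Y\to\{-1,+1\}$ and a distribution $D_t$ on the examples. The weak learner returns a binary hypothesis $h_t$ with*

$$\Pr_{i\sim D_t}[h_t(x_i)\ne\mu_t(y_i)]\le\varepsilon_t.$$

*After $T$ rounds the booster chooses a decoder $G$ and outputs $H(x)=G(h_1(x),\dots,h_T(x))$. Each choice may be randomized and may depend on everything seen so far.*

This covers ADABOOST.OC and both the symmetric and asymmetric versions of ADABOOST.ECC.

### 3.1 Cancelling Error Correlation

Guruswami and Sahai show that correlated mistakes can defeat a code with excellent distance. Suitable reweighting removes this effect completely, for every code.

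**Lemma 3** *Fix $\varepsilon_1,\dots,\varepsilon_T$, a code $c$, and its maximum likelihood decoder $G$, with ties broken by a fixed order. Let $p_y$ be the probability that $G$ fails when $c(y)$ is sent over the channel. There is a deterministic booster with colorings $\mu_t=c_t$ and decoder $G$ whose training error is at most $\frac1m\sum_ip_{y_i}$.*

**Proof:** Suppose $c(y)$ is sent and the noise is $e$. The score of $l$ minus the score of $y$ is

$$2\sum_{t:\,c_t(l)\ne c_t(y)}\lambda_t(2e_t-1).$$

This is nondecreasing in each $e_t$. Hence the indicator of a decoding failure is also nondecreasing in each $e_t$.

Let $\varphi_t(y;e_1,\dots,e_t)$ be the probability of failure given the first $t$ noise bits. Let $e_t(i)=1$ if $h_t(x_i)\ne\mu_t(y_i)$, and $e_t(i)=0$ otherwise. In round $t$, take $D_t(i)$ proportional to

$$\Delta_t(i)=\varphi_t(y_i;e_1(i),\dots,e_{t-1}(i),1)-\varphi_t(y_i;e_1(i),\dots,e_{t-1}(i),0).$$

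These numbers are nonnegative by monotonicity. If they all vanish, any $D_t$ will do.

Passing from $\varphi_{t-1}$ to $\varphi_t$ changes the value for example $i$ by $\Delta_t(i)(e_t(i)-\varepsilon_t)$. By the weak learner's guarantee, these changes sum to at most zero. The total starts at $\sum_ip_{y_i}$ and ends at the number of misclassified examples. □

### 3.2 The Optimal Training Error

A booster can adapt its code to the mistakes it has seen, so one might expect it to beat every fixed code. In the worst case it cannot, because all the examples share one code.

**Theorem 1** *Fix $k$, $T$ and $\varepsilon_1,\dots,\varepsilon_T$.*

*(a) Some deterministic output-code booster has training error at most $P^*$ on every training set and against every weak learner.*

*(b) For every $\xi>0$ there are a training set and a randomized weak learner, which always meets the error bounds, against which every output-code booster has training error at least $P^*-\xi$ with probability at least $1-\xi$.*

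**Proof:** (a) Take an optimal code with its maximum likelihood decoder. The failure probabilities of its codewords have mean $P^*$. Reassign the codewords, together with their order for ties, so that more frequent classes get smaller failure probabilities. By Chebyshev's sum inequality, $\frac1m\sum_ip_{y_i}\le P^*$. Now apply Lemma 3.

(b) Take $m$ distinct instances, $m/k$ from each class, and let $m\to\infty$. Call $i$ *heavy* in round $t$ if $D_t(i)>m^{-1/2}$. At most $T\sqrt m$ examples are ever heavy.

After seeing $\mu_t$ and $D_t$, the weak learner draws fresh independent bits $e_t(1),\dots,e_t(m)$, each with mean $\varepsilon_t-m^{-1/8}$. It forms the hypothesis that errs exactly on the non-heavy examples with $e_t(i)=1$. Given the past, the weighted error of this hypothesis has mean at most $\varepsilon_t-m^{-1/8}$ and variance at most $m^{-1/2}$. It therefore exceeds $\varepsilon_t$ with probability at most $m^{-1/4}$. In that event the weak learner returns a perfect hypothesis instead.

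With probability $1-o(1)$, uniformly over boosters, two things happen:

- No such replacement is ever made.
- The empirical distribution of $(y_i,e_1(i),\dots,e_T(i))$ is within total variation distance $o(1)$ of the law of a uniform label together with the channel noise.

The second statement is the law of large numbers on the finite set $Y\times\{0,1\}^T$. It concerns only the weak learner's coins. It implies that *every* code and decoder fail on at least a $P^*-o(1)$ fraction of the pairs $(y_i,e(i))$. This includes the code $(\mu_1,\dots,\mu_T)$ and the decoder that the booster ends up with.

For an example that was never heavy, the vector of predictions is its codeword corrupted by $e(i)$. So the training error is at least $P^*-o(1)-T/\sqrt m$. □

Results on channel coding now transfer to boosting in both directions. For example, Polyanskiy, Poor and Verdú [13, Theorem 52] prove the following for fixed $\varepsilon\in(0,1/2)$ and $\beta\in(0,1)$. The largest code of length $T$ with average error probability at most $\beta$ has size

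$$\exp\Big(TC-\nu_\beta\sqrt{Tv}+\tfrac12\ln T+O(1)\Big).$$

Here $C=C(\varepsilon)$, $v=\varepsilon(1-\varepsilon)\ln^2\frac{1-\varepsilon}\varepsilon$, and $\nu_\beta$ is the point that a standard normal variable exceeds with probability $\beta$. Solving for $T$ and applying Theorem 1 gives the following.

**Corollary 1** *Fix the weak error $\varepsilon\in(0,1/2)$ and the target $\beta\in(0,1)$. As $k\to\infty$, the least number of rounds in which an output-code booster can guarantee training error at most $\beta$ is*

$$\frac{\ln k}{C}+\nu_\beta\sqrt{\frac{v\ln k}{C^3}}-\frac{\ln\ln k}{2C}+O(1).$$

## 4 Adaptive Boosting

From now on the booster learns $\varepsilon_t$ only after it receives $h_t$, and the weak learner may choose $\varepsilon_t$ in response to the whole history. A hypothesis with error above $1/2$ is negated. Our upper bounds remain valid if $\varepsilon_t$ is only an upper bound on the error, which takes care of perfect hypotheses.

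Our algorithms output a weighted vote $H(x)=\operatorname{argmax}_lF(x,l)$, where $F(x,l)=\frac12\sum_t\alpha_th_t(x)\mu_t(l)$. For $l\ne y_i$ let

$$w(i,l)=\exp\big(F(x_i,l)-F(x_i,y_i)\big).$$

A misclassified example has $w(i,l)\ge1$ for some $l$. Let $\sigma_i=-h_t(x_i)\mu_t(y_i)$, so that $\sigma_i=+1$ marks a mistake in round $t$. That round makes the update

$$w(i,l)\leftarrow w(i,l)\,e^{\sigma_i\alpha_t}\quad\text{if }\mu_t(l)\ne\mu_t(y_i),\tag{2}$$

and leaves the other weights unchanged.

### 4.1 ADABOOST.ECC and the Cutoff Rate

Expression (1) is exactly the final value of the exponential loss $\frac1m\sum_i\sum_{l\ne y_i}w(i,l)$. The same holds for the bound of [7, Theorem 1] on the asymmetric version, with its own scores $F$. No choice of colorings takes these bounds past the cutoff rate.

**Lemma 4** *For every rational $\varepsilon\in(0,1/2)$ and every $T$, there are a training set and a weak learner with error exactly $\varepsilon$ in every round such that the exponential loss of* ADABOOST.ECC *is at least $ke^{-R_0T}-1$. This holds for any rule for the colorings and any vote weights, symmetric or not.*

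**Proof:** For each label $y$ and each $e\in\{0,1\}^T$, include a number of examples proportional to the probability of $e$ under the channel. Let $h_t$ err exactly on the examples with $e_t=1$. The weight that $D_t$ gives an example depends only on its label and on $e_1,\dots,e_{t-1}$, so each weak error is $\varepsilon$.

Let $P_y$ be the law of the prediction vector $r$ in class $y$, and let $d(y,l)$ be the Hamming distance between codewords. The score difference $F(x,l)-F(x,y)$ is some function $\theta(r)$, and

$$\sum_r\big(P_y(r)e^{\theta(r)}+P_l(r)e^{-\theta(r)}\big)\ge2\sum_r\sqrt{P_y(r)P_l(r)}=2z^{d(y,l)}.$$

So the loss is at least $\frac1k\sum_{y,l}z^{d(y,l)}-1$. Write $z^{d(y,l)}=\prod_t\big(\zeta_1+(1-\zeta_1)\mu_t(y)\mu_t(l)\big)$ and expand:

$$\sum_{y,l}z^{d(y,l)}=\sum_{A\subseteq\{1,\dots,T\}}\zeta_1^{T-|A|}(1-\zeta_1)^{|A|}\Big(\sum_y\prod_{t\in A}\mu_t(y)\Big)^2\ge k^2\zeta_1^T.\qquad\square$$

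### 4.2 Our new algorithm ADABOOST.CAP

The exponential loss charges an example once for every label that beats the true one. Gallager's remedy suggests the loss $(\sum_lw(i,l))^\rho$ instead. But a round then changes the loss in a nonlinear way, and the ideal distribution $D_t$ depends on $\varepsilon_t$, which is not yet known.

The difficulty disappears when the coloring separates none, half or all of the weight in each sum from the true label. We arrange for this to be nearly true. A sum of many small terms is nearly halved by a typical coloring, and we move each large term into a sum of its own.

Fix $\rho\in(0,1]$ and $\eta\in(0,1)$, and let $\delta=\rho\eta^{1-\rho}\le1$. The wrong labels of each example $i$ are partitioned into *blocks*: one *pool*, which is discarded if it becomes empty, and some *singletons*. A block $b$ has weight $W_b=\sum_{l\in b}w(i,l)$ and *mass*

$$\phi_b=W_b^\rho\ \text{ for a pool},\qquad\phi_b=\delta W_b^\rho\ \text{ for a singleton}.$$

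Given a coloring $\mu_t$, let $u_b$ be the fraction of $W_b$ on labels $l$ with $\mu_t(l)\ne\mu_t(y_i)$. The algorithm is given in Figure 1.

> **Given:** $(x_1,y_1),\dots,(x_m,y_m)$ and parameters $\rho,\eta$.
>
> **Initialize:** $w(i,l)=1$ for $l\ne y_i$. The pool of example $i$ is $Y\setminus\{y_i\}$.
>
> **For** $t=1,2,\dots,T$:
>
> 1. While some label holds more than an $\eta$ fraction of the current weight of its pool, remove it from the pool and make it a singleton.
> 2. Choose a coloring $\mu_t$ (see Lemma 6).
> 3. Let $D_t(i)$ be proportional to the sum of $\phi_bu_b$ over the blocks of $i$ (arbitrary if all these sums vanish).
> 4. Get $h_t$ and its error $\varepsilon_t$. Set $\alpha_t=\frac1{1+\rho}\ln\frac{1-\varepsilon_t}{\varepsilon_t}$.
> 5. Update the weights by (2).
>
> **Output:** $H(x)=\operatorname{argmax}_l\sum_t\alpha_th_t(x)\mu_t(l)$.

Figure 1: The algorithm ADABOOST.CAP

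Let $\mathbf E$ denote the average over all blocks of all examples, weighted by mass, after step 1 of round $t$. Define

$$U_t=\mathbf E[u_b],\qquad B_t=\mathbf E\big[(1-2u_b)^2\,\mathbf 1\{b\text{ is a pool}\}\big],\qquad V_t=2U_t-32(1-\rho)\sqrt{B_t}.$$

**Theorem 2** *For any sequence of colorings and weak hypotheses, the training error of* ADABOOST.CAP *is at most*

$$\frac{(k-1)^\rho}{\delta}\prod_{t=1}^T\big(1-V_t+V_t\,\zeta_\rho(\varepsilon_t)\big).\tag{3}$$

*If $\eta=(\tau/32)^2$ with $0<\tau\le1/2$, the colorings can be chosen deterministically so that, for every $T$, the training error is at most*

$$\frac1\rho\Big(\frac{32}{\tau}\Big)^{2(1-\rho)}(k-1)^\rho\prod_{t=1}^T\zeta_\rho(\varepsilon_t)^{1-2\tau}.\tag{4}$$

*Each round then takes one call to the weak learner and $O(mk\log k)$ arithmetic operations.*

At $\rho=1$ we have $\delta=1$ and $V_t=2U_t$. The algorithm is then symmetric ADABOOST.ECC, and (3) is exactly (1).

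The proof uses two lemmas. The first controls a single round. For a given $\alpha$ and $\sigma=\pm1$, write $f_\sigma(u)=(1-u+ue^{\sigma\alpha})^\rho$.

**Lemma 5** *Let $\alpha=\alpha_\rho(\varepsilon)$ and $\zeta=\zeta_\rho(\varepsilon)$. Let $(u,\sigma)$ be a random element of $[0,1]\times\{-1,+1\}$ with*

$$\mathbf E[u]=U,\qquad\mathbf E[u\,\mathbf 1\{\sigma=+1\}]\le\varepsilon U,\qquad\mathbf E\big[(1-2u)^2\,\mathbf 1\{0<u<1/2\}\big]\le B.$$

*Then $\mathbf E[f_\sigma(u)]\le1-\big(2U-32(1-\rho)\sqrt B\big)(1-\zeta)$.*

**Proof:** Changing $\sigma$ from $-1$ to $+1$ can only increase $f_\sigma(u)$. Doing so with a suitable probability, we may assume $\mathbf E[u\,\mathbf 1\{\sigma=\pm1\}]=\varepsilon_\pm U$, where $\varepsilon_+=\varepsilon$ and $\varepsilon_-=1-\varepsilon$. Put

$$g_\sigma(u)=f_\sigma(u)-1-2u\big(f_\sigma(1/2)-1\big).$$

By Lemma 1(a),

$$\mathbf E[f_\sigma(u)]=1-2U(1-\zeta)+\mathbf E[g_\sigma(u)].\tag{5}$$

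The function $g_\sigma$ is concave and vanishes at $0$ and $1/2$, so it is nonpositive on $[1/2,1]$. For $0\le u\le1/2$, integration by parts gives

$$g_\sigma(u)=\int_0^{1/2}\min(u,v)\big(1-2\max(u,v)\big)\big(-f_\sigma''(v)\big)\,dv.$$

Let $\kappa=e^{\sigma\alpha}-1$ and $a=1+\kappa/2$. The kernel above is at most $\sqrt{uv}\,(1-2u)$, so

$$g_\sigma(u)\le\rho(1-\rho)\,\kappa^2J(\rho)\,\sqrt u\,(1-2u),\qquad\text{where }J(r)=\int_0^{1/2}\sqrt v\,(1+\kappa v)^{r-2}\,dv.$$

**Claim 1** $J(\rho)\le a^{(\rho-3)/2}$.

**Proof:** If $\sigma=-1$, then $1+\kappa v\ge a\ge1/2$ on the range of integration. Thus $J(\rho)\le a^{\rho-2}/(3\sqrt2)\le a^{(\rho-3)/2}$.

If $\sigma=+1$, then $1+\kappa v\ge\max(1,2av)$. Thus

$$J(1)\le\int_0^{1/2}\frac{dv}{2a\sqrt v}\le a^{-1},\qquad J(0)\le(2a)^{-3/2}\int_0^\infty\frac{\sqrt y\,dy}{\max(1,y)^2}=\tfrac83(2a)^{-3/2}\le a^{-3/2}.$$

Hölder's inequality gives $J(\rho)\le J(0)^{1-\rho}J(1)^\rho\le a^{(\rho-3)/2}$. □ (*Claim 1*)

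Next, $|\kappa|=2a\tanh(\alpha/2)\le4a\gamma$, because $\alpha\le\ln\frac{1-\varepsilon}{\varepsilon}$. By convexity,

$$a^{1+\rho}\le\frac{1+e^{(1+\rho)\sigma\alpha}}2=\frac1{2\varepsilon_\sigma}.$$

With Claim 1, these give $\kappa^2J(\rho)\le16\gamma^2(2\varepsilon_\sigma)^{-1/2}$. Therefore, for all $u\in[0,1]$,

$$g_\sigma(u)\le16\rho(1-\rho)\gamma^2\sqrt{\frac{u}{2\varepsilon_\sigma}}\;(1-2u)\,\mathbf 1\{0<u<1/2\}.$$

Now $\mathbf E[u/(2\varepsilon_\sigma)]=U\le1$. By the Cauchy–Schwarz inequality and Lemma 1(b),

$$\mathbf E[g_\sigma(u)]\le16\rho\gamma^2(1-\rho)\sqrt B\le32(1-\rho)\sqrt B\,(1-\zeta).$$

Substituting in (5) completes the proof. □ (*Lemma 5*)

The quantity $V_t$ does not involve $\varepsilon_t$. A single coloring can therefore be good for every possible reply of the weak learner.

**Lemma 6** *If $\eta=(\tau/32)^2$, a coloring with $V_t\ge1-\tau$ can be found deterministically in $O(mk)$ operations.*

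**Proof:** For a block $b$ of example $i$, let $p_l=w(i,l)/W_b$. Then

$$1-2u_b=\mu_t(y_i)\sum_{l\in b}p_l\,\mu_t(l).$$

Under a uniformly random coloring this has mean $0$ and second moment $\sum_lp_l^2$. For a pool, step 1 ensures $\sum_lp_l^2\le\eta$. Hence $2U_t-512B_t/\tau$ has expectation at least $1-\tau/2$.

Fix the colors one at a time, never letting this conditional expectation decrease. Each color costs $O(m)$ operations if, for each example, we maintain the partial sum $\sum p_l\mu_t(l)$ of its pool and the mass-weighted total of the partial sums of all its blocks. Finally, $32\sqrt{B_t}\le\tau/2+512B_t/\tau$, so the resulting coloring has $V_t\ge1-\tau$. □

**Proof of Theorem 2:** Let $\Phi=\frac1m\sum_b\phi_b$. Initially $\Phi=(k-1)^\rho$. A misclassified example has a block of weight at least $1$, and hence of mass at least $\delta$. So the training error is at most $\Phi/\delta$.

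Step 1 never increases $\Phi$. Indeed, removing a label with share $p>\eta$ from a pool of weight $W$ changes the total mass by

$$W^\rho\big((1-p)^\rho-1+\delta p^\rho\big)\le W^\rho\big(-\rho p+\rho\eta^{1-\rho}p^\rho\big)\le0.$$

Step 5 multiplies the mass of a block $b$ of example $i$ by $f_{\sigma_i}(u_b)$. By the choice of $D_t$, we have $\mathbf E[u_b\,\mathbf 1\{\sigma_i=+1\}]\le\varepsilon_tU_t$. Singletons have $u_b\in\{0,1\}$, so Lemma 5 applies with $B=B_t$. It shows that round $t$ multiplies $\Phi$ by at most $1-V_t+V_t\zeta_\rho(\varepsilon_t)$. This proves (3).

With the colorings of Lemma 6, and using $\zeta\ge1/2$, each factor is at most

$$\zeta+\tau(1-\zeta)\le\zeta\big(1+2\tau(1-\zeta)\big)\le\zeta^{1-2\tau}.$$

This proves (4). Step 1 can be done by sorting each pool, and the other steps take $O(mk)$ operations. □

**Corollary 2** *Let $L=\ln k\ge2$ and $\tau=1/L$. The following hold with absolute implied constants.*

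*(a) Let $1\le\Lambda\le L$ and $\rho=\sqrt{\Lambda/L}$. The training error is $O(L^{5/2}e^{-\Lambda})$ whenever*

$$\sum_{t=1}^TC(\varepsilon_t)\ge\big(\sqrt L+\sqrt\Lambda\big)^2.$$

*(b) Let $1/L\le\rho\le1$. If the weak errors satisfy $I(1)\le L'$, the training error is at most $O(L^3)\,k^\rho\prod_t\zeta_\rho(\varepsilon_t)$. For each such error sequence, the minimum of this bound over $\rho\in[1/L,1]$ is at most $e^{O(\sqrt L)}P^*$.*

**Proof:** (a) The hypothesis says $\sum_tC(\varepsilon_t)\ge(1+\rho)^2L$. By Lemma 1(b), $\prod_t\zeta_\rho(\varepsilon_t)\le e^{-S}$, where $S=\rho L+\Lambda\le2L$. Since $(1-2\tau)S\ge S-4$ and $1/\rho\le\sqrt L$, the claim follows from (4).

(b) If $q=1/(1+e^{\alpha_1(\varepsilon)})$, then $(1-2q)^2=(1-z)/(1+z)$. Hence

$$\zeta_\rho(\varepsilon)\ge\zeta_1(\varepsilon)=\frac1{1+(1-2q)^2}\ge e^{-2C(q)}.$$

So $\prod_t\zeta_\rho(\varepsilon_t)^{-2\tau}\le e^{4\tau I(1)}\le e^4$, and the first statement follows from (4). Raising a value $\rho<1/L$ to $1/L$ increases $k^\rho\prod_t\zeta_\rho(\varepsilon_t)$ by a factor of at most $e$. The second statement now follows from Lemma 2. □

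By part (a), any fixed target error is reached once the total capacity is $\ln k+O(\sqrt{\ln k\,\ln\ln k})$. The parameters depend only on $k$ and the target. By Theorem 1 and Lemma 2, no output-code booster can guarantee an error below $1/4$ when the total capacity is at most $\ln k-2\sqrt{\ln k}-2$, even if it knows the weak errors in advance.

### 4.3 Two Variants

**Small edges.** When the edges are small, the prefactor in (4) can be removed at little cost in the exponent. Omit step 1, so that each example has a single pool, and set $\alpha_t=4\gamma_t/(1+\rho)$. Use any colorings with $U_t\ge1/2$; the method of Lemma 6 finds them.

**Theorem 3** *For every $\rho\in(0,1]$, this variant has training error at most*

$$(k-1)^\rho\exp\Big(-\frac{2\rho}{1+\rho}\sum_{t=1}^T\gamma_t^2\Big).$$

**Proof:** The training error is at most $\Phi$, which starts at $(k-1)^\rho$. Consider one round. The function $\psi(a)=\ln(1-u+ue^a)$ has $\psi''\le1/4$, so $a^2/8-\psi(a)$ is convex and vanishes at $0$. It follows that $\rho\psi(a)\le\psi(\rho a)+\rho(1-\rho)a^2/8$. Put $c=\rho\alpha$ and $M=\varepsilon e^c+(1-\varepsilon)e^{-c}$. The round multiplies $\Phi$ by

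$$\mathbf E[f_\sigma(u)]\le e^{\rho(1-\rho)\alpha^2/8}\,(1-U+UM).$$

By Hoeffding's lemma, applied to each factor,

$$\frac{1+M}2=\cosh(c/2)\,\big(\varepsilon e^{c/2}+(1-\varepsilon)e^{-c/2}\big)\le e^{c^2/4-\gamma c}\le1.$$

Thus $M\le1$, and so $1-U+UM\le(1+M)/2$. The logarithm of the multiplier is then at most $\rho(1+\rho)\alpha^2/8-\rho\gamma\alpha=-2\rho\gamma^2/(1+\rho)$. □

For a target $\beta$ with $1/(k-1)<\beta<1$, take $\rho^2=\ln(1/\beta)/\ln(k-1)$. It then suffices that

$$\sum_t\gamma_t^2\ge\tfrac12\Big(\sqrt{\ln(k-1)}+\sqrt{\ln(1/\beta)}\Big)^2.$$

With $U_t=1/2$ and edges tending to zero, (1) requires the strictly larger total $\ln(k-1)+\ln(1/\beta)$.

**Very small target errors.** At low rates, Gallager [6] improves the random coding bound by discarding bad codewords. Linear codes reach the same exponent without discarding any [3], and this idea also carries over to adaptive boosting.

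Identify $Y$ with a subset of $\mathbb F_2^n$, where $n=\lceil\log_2k\rceil$, and fix $\rho\ge1$. For nonzero $d\in\mathbb F_2^n$, let

$$A_d=\frac1m\sum_{i:\,y_i+d\in Y}w(i,y_i+d),\qquad\Psi=\sum_{d\ne0}A_d^{1/\rho}.$$

In each round, choose $a\in\mathbb F_2^n$ so that the terms with $a\cdot d=1$ make up at least half of $\Psi$. Such an $a$ exists by averaging, and one fast Hadamard transform finds it. Use the coloring $\mu_t(l)=(-1)^{a\cdot l}$.

To define $D_t$, first draw $d$ with $a\cdot d=1$ in proportion to $A_d^{1/\rho}$. Then draw $i$ in proportion to its contribution to $A_d$. Set $\alpha_t=\frac12\ln\frac{1-\varepsilon_t}{\varepsilon_t}$.

**Theorem 4** *For every $\rho\ge1$, this variant has training error at most*

$$(k-1)(2k)^{\rho-1}\prod_{t=1}^T\Big(\frac{1+z(\varepsilon_t)^{1/\rho}}2\Big)^{\rho}.$$

**Proof:** The training error is at most $\sum_dA_d\le\Psi^\rho$. Initially $\sum_dA_d=k-1$, so Hölder's inequality gives $\Psi^\rho\le(k-1)(2k)^{\rho-1}$.

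A round leaves $A_d$ unchanged if $a\cdot d=0$. Otherwise it multiplies $A_d$ by $\theta_de^{\alpha_t}+(1-\theta_d)e^{-\alpha_t}$, where $\theta_d$ is the error of $h_t$ conditional on drawing $d$. The mean of $\theta_d$ is at most $\varepsilon_t$, so the mean of these multipliers is at most $z(\varepsilon_t)$.

By Jensen's inequality, the part of $\Psi$ with $a\cdot d=1$ is multiplied by at most $z(\varepsilon_t)^{1/\rho}\le1$. That part is at least half of $\Psi$, so $\Psi$ is multiplied by at most $(1+z(\varepsilon_t)^{1/\rho})/2$. □

As $\rho$ grows, the factor per round decreases from $(1+z)/2$, which is the factor in (1) at $U_t=1/2$, to $\sqrt z$. The first never falls below $1/2$, while the second tends to $0$ with the weak error.

## 5 Discussion

For a fixed target error and large $k$, our results save a factor of $C/R_0$ in rounds over (1). This factor is at most $2$ and tends to $2$ for small edges. Theorem 1 shows that no larger saving is possible.

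At low rates the exponent of $P^*$ is, as far as we know, still open in coding theory. By Theorem 1, the worst-case boosting question there is the same problem. Theorems 2 and 4 attain the classical random coding and expurgated exponents. They take $\rho$ as an input, and we do not know whether a single run can be optimal for all $\rho$ at once.

The lower bound uses a large training set and an unrestricted weak learner. It does not exclude faster boosting under structural assumptions such as those of [2, 14], or with binary labels that vary within a class. Lemma 4 limits the earlier bounds and does not describe the error of ADABOOST.ECC on real data. We have not run experiments.

## A Proof of Lemma 2

If $I(0)\le L'$, take $\rho=0$. Otherwise $I(1)\le L'<I(0)$, and by continuity we can take $\rho\in(0,1]$ with $I(\rho)=L'$. In both cases $I(\rho)\le L'$ and $\rho I(\rho)=\rho L'$.

Write $\alpha_t=\alpha_\rho(\varepsilon_t)$ and $q_t=1/(1+e^{\alpha_t})$. Let $P$ and $Q$ be the laws of the noise with error rates $(\varepsilon_t)$ and $(q_t)$ respectively, and put $S=\sum_t\alpha_t(e_t-q_t)$. Direct substitution gives

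$$2^TQ(e)=e^{I(\rho)-S},\qquad P(e)=Q(e)\,\big(2^TQ(e)\big)^\rho\prod_t\zeta_\rho(\varepsilon_t).\tag{6}$$

For $q=1/(1+e^\alpha)$, the derivative of $C(q)$ with respect to $\alpha$ is $\alpha q(1-q)$. Since $q(1-q)$ decreases for $\alpha\ge0$, we get $C(q)\ge\alpha^2q(1-q)/2$. So under $Q$ the variable $S$ has mean $0$ and variance at most $2I(\rho)\le2L$. Call $e$ *typical* if $|S|\le2\sqrt L$. By Chebyshev's inequality, the noise is typical with $Q$-probability at least $1/2$.

Fix any code and decoder. At most $2^T$ pairs $(y,e)$ are decoded correctly, one for each received word. By (6), a pair with typical noise has probability $Q(e)/k\le2^{-T}e^{-2}$. So with $Q$-probability at least $1/2-e^{-2}\ge1/4$, the noise is typical and the decoder fails.

If $\rho=0$ then $Q=P$, which proves the first statement. In general, (6) shows that the same event has $P$-probability at least

$$\frac14\,e^{\rho(L'-2\sqrt L)}\prod_t\zeta_\rho(\varepsilon_t)\ge e^{-4\sqrt L-4}\,k^\rho\prod_t\zeta_\rho(\varepsilon_t).\qquad\square$$
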